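# On the Cube-Root Speedup Limit of the Distributed Two-Time-Scale Gradient Method Under Random Quantization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dutta and Doan proved that the distributed two-time-scale stochastic gradient method retains an $\mathcal O(1/k)$ rate under random quantization when the local objectives share a minimizer. We determine the best worst-case asymptotic constant in this rate, over all deterministic step-size sequences, on every connected network with fixed symmetric weights. Our upper and lower bounds agree up to a factor that depends only on the condition number, taken to be at least 10. They show that quantization preserves the rate but not the linear speedup. With the other parameters fixed, $N$ agents gain at most a factor of order $N^{1/3}$, and at most a constant factor on graphs of bounded degree. Linear speedup takes $\log_2K\pm\mathcal O(1)$ bits per coordinate, where $K$ is the Kemeny constant of the weights. Under stability and no-overflow conditions, the cube-root limit persists with a known horizon, time-varying doubly stochastic weights, and iterate averaging.**

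***Index Terms*—Distributed optimization, random quantization, lower bounds, linear speedup, Kemeny constant.**

## I. Introduction

We consider $N\ge2$ agents that cooperate over a graph to solve

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1N\sum_{i=1}^N f^i(x). \tag{1}$$

Agent $i$ samples gradients of $f^i$ with variance at most $\sigma^2$, and $f$ is $\mu$-strongly convex. With exact communication and strongly convex local objectives, distributed stochastic gradient descent asymptotically has mean squared error of order $\sigma^2/(\mu^2Nk)$ after $k$ iterations [6]. The factor $1/N$ is called linear speedup.

When agents exchange randomly quantized iterates, the two-time-scale method of [2] uses a second step size to damp the rounding noise. Dutta and Doan [1] showed that if the $f^i$ have a common minimizer, this method has error $\mathcal O(1/k)$ for any number of bits. In terms of the exponent of $k$, quantization is then free. However, the constant in their bound grows polynomially with $N$ and quadratically with $d$. We ask how small it can be made.

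**Main Contribution:** Let $s=\sigma^2/\mu^2$ and $\nu=d\Delta^2$, where $\Delta$ is the bin length of the quantizer. For a symmetric weight matrix with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$, define

$$\tau=\frac1{1-\lambda_2},\qquad K=\sum_{j\ge2}\frac1{1-\lambda_j},\qquad H=1+\sum_{j\ge2}\frac{\lambda_j^2}{1-\lambda_j},$$

$$\Gamma=s+(s^2\nu K^2)^{1/3}+(s\nu KH)^{1/2}+\nu\tau H. \tag{2}$$

For a fixed condition number of at least 10, we prove that the best worst-case error per agent is asymptotically of order $\Gamma/(Nk)$ (Theorem 1). The lower bound covers every deterministic sequence of nonnegative step sizes, with no monotonicity or time-scale separation assumed. Since $K\ge N/4$, the second term in (2) caps the speedup at order $N^{1/3}$.

Theorem 2 shows that, for stable step sizes and without overflow, this cap also applies to horizon-dependent step sizes, time-varying weights and averaged outputs.

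The cube root comes from a conflict between two errors. Let the consensus step be $B/k$. Averaging leaves a disagreement of order $s/(Bk)$ even on the complete graph. It also injects rounding noise of order $\nu B^2/(Nk)$ into the network mean. The best compromise is of order $(s^2\nu/N)^{1/3}/k$.

### A. Related Work

Without a common minimizer, upper bounds for this method and for its noisy-link analogues are given in [2]–[5]. The best of them are of order $k^{-1/2}$.

The closest work besides [1] is by Kar, Moura and Ramanan [7]. For linear estimation with dithered quantization, they let both step sizes decay at the same rate. They compute the asymptotic covariance for given gains and compare it with the centralized one. We are not aware of an earlier lower bound on the $1/k$ constant that covers all step sizes and matches an upper bound on every symmetric network.

Spectral sums such as $K$ govern the steady state of noisy consensus [8], [9]. The full spectrum also enters a recent analysis of unquantized decentralized SGD [10]. Methods with additional state, such as CHOCO-SGD [11] and the primal-dual method of [12], have $\mathcal O(1/k)$ guarantees with compressed messages, and [11] keeps the linear speedup. Our lower bounds concern Algorithm 1 and do not apply to these methods.

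We borrow three ideas. Piecewise quadratic objectives that turn variance into bias come from lower bounds for local SGD [13], [14]. Normalizing a spectral embedding and cutting it off smoothly is a technique of Lee, Oveis Gharan and Trevisan [15]. The anti-concentration step in Lemma 2 is in the spirit of nonconvergence proofs in stochastic approximation [16].

### B. Notation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_*$ for the nuclear norm. The letters $c,C$ denote positive universal constants that may change from line to line. For a set $S$ of agents, $\mathbf A_S$ is the principal submatrix of $\mathbf A$ on $S$.

*Random Quantization.* With $b\ge1$ bits, the range $[\ell,u]$ is divided into $2^b-1$ bins of length $\Delta$. The quantizer $\mathcal Q$ rounds a point of the range to an endpoint of its bin, without bias. At distance $z$ from the midpoint of the bin, its variance is $\Delta^2/4-z^2$. Different agents, coordinates and iterations use independent randomness.

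The analysis in [1] treats $\mathcal Q$ as unbiased at every iterate. We instead clip inputs to $[\ell,u]$, so that messages always have $b$ bits per coordinate. Theorem 1 and its proof also apply if the grid is extended to all of $\mathbb R$.

## II. The Two-Time-Scale Method With Random Quantization

**Algorithm 1** ([1], [2]). At iteration $k\ge0$, agent $i$ sends $q_k^i=\mathcal Q(x_k^i)$ to its neighbors and updates

$$x_{k+1}^i=(1-\beta_k)x_k^i+\beta_k\sum_ja_{ij}q_k^j-\alpha_k\nabla f^i(x_k^i;\xi_k^i). \tag{3}$$

A *schedule* is a deterministic sequence of pairs $\alpha_k,\beta_k\ge0$. We exclude idle iterations, in which both are zero. The schedule may depend on $\mathbf A=[a_{ij}]$ and on all the constants below.

Let $\mathbf Z_k$ have rows $x_k^i-x^\star$, where $x^\star$ solves (1). Let $\mathbf\Xi_k$ be the matrix of gradient errors, and let $\mathbf E_k$ be the matrix of quantized values minus clipped iterates. The history up to iteration $k$ is $\mathcal F_k$.

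## III. Technical Assumptions and Preliminaries

*Assumption 1:* Each $f^i$ has an $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

*Assumption 2:* The point $x^\star$ minimizes every $f^i$ and lies in $(\ell,u)^d$.

*Assumption 3:* Given $\mathcal F_k$, the gradient errors are independent across agents and independent of the quantizers. They have mean zero, second moment at most $\sigma^2$ with $\sigma>0$, and uniformly bounded fourth moment.

*Assumption 4:* The matrix $\mathbf A$ is nonnegative, symmetric and stochastic, and its graph is connected.

Compared with [1], we add the symmetry of $\mathbf A$. We also add the fourth moment and the location of $x^\star$, which serve only to control clipping. As in [1], the individual $f^i$ need not be strongly convex, or even convex.

An *instance* consists of objectives, oracles and deterministic initial points that satisfy Assumptions 1–3. The quantity we study is

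$$\mathcal C^\star=\inf_{\text{schedules}}\ \sup_{\text{instances}}\ \limsup_{k\to\infty}\ \frac kN\,\mathbb E\|\mathbf Z_k\|^2 .$$

Put $\mathbf\Lambda=\mathbf I-\mathbf A$. Its eigenvalues are $\gamma_j=1-\lambda_j\in[0,2]$, with orthonormal eigenvectors $\phi_j$ and $\phi_1=\mathbf 1/\sqrt N$. From $1/\gamma_j=\lambda_j^2/\gamma_j+1+\lambda_j$ and $\gamma_j\le2$ we get

$$\tfrac12\le\tau\le\min\{K,2H\},\qquad K\ge N/4,\qquad \tfrac12\operatorname{tr}\mathbf A^2\le H\le3K. \tag{4}$$

We use two standard facts.

**(F1)** (Chung's lemma [17].) Suppose that $e_k\ge0$ and $e_{k+1}\le(1-\frac{p+o(1)}k)e_k+\frac{D+o(1)}{k^{1+r}}$ with $p>r>0$. Then $\limsup_k k^re_k\le D/(p-r)$.

**(F2)** (Burkholder's inequality [18].) If $v_r$ are deterministic vectors and $\epsilon_r$ are martingale differences with $|\epsilon_r|\le1$, then $\mathbb E\|\sum_r\epsilon_rv_r\|^4\le C(\sum_r\|v_r\|^2)^2$.

The next four lemmas are proved in the Appendix. The first gives the upper bound.

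**Lemma 1:** Let $B\ge14\kappa^2\tau$ and

$$\alpha_k=\frac{2}{\mu(k+B+6)},\qquad\beta_k=\frac B{k+B+6}. \tag{5}$$

On every instance,

$$\limsup_k k\,\mathbb E\|\mathbf Z_k\|^2\le8s+\tfrac12\nu B^2+\kappa^2\Big(\frac{48sK}B+3\nu BH\Big).$$

For the lower bound, let $\kappa\ge10$ and $h=10\mu$. For a set $S$ with $|S|\le0.9N$, define the instance $\mathcal I_S$ as follows.

- The minimizer $x^\star$ is the center of $[\ell,u]^d$, and all agents start there. Because $2^b-1$ is odd, each coordinate of $x^\star$ is the midpoint of a bin.
- $f^i=0$ for $i\in S$, and $f^i(x)=\frac h2\|x-x^\star\|^2$ for $i\notin S$.
- The entries of $\mathbf\Xi_k$ are independent and uniform on $\{\pm\sigma/\sqrt d\}$.

Let $\mathbf D$ be diagonal, with entries $0$ on $S$ and $h$ elsewhere. Put

$$\mathbf B_k=\mathbf I-\beta_k\mathbf\Lambda-\alpha_k\mathbf D,\qquad \mathbf\Phi_{n,k}=\mathbf B_{n-1}\cdots\mathbf B_{k+1},\qquad \mathbf\Phi_{k+1,k}=\mathbf I .$$

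**Lemma 2:** Suppose that a schedule gives $\mathbb E\|\mathbf Z_k\|^2=\mathcal O(1/k)$ on $\mathcal I_S$. Then there is $m_0$ such that $h\alpha_k,\beta_k\le1/8$ for $k\ge m_0$, and for all $n>m_0$,

$$\mathbb E\|\mathbf Z_n\|^2\ge c\sum_{k=m_0}^{n-1}\Big(\sigma^2\alpha_k^2\|\mathbf\Phi_{n,k}\|^2+\nu\beta_k^2\|\mathbf\Phi_{n,k}\mathbf A\|^2\Big). \tag{6}$$

The next lemma shows that an irregular schedule cannot hide its noise at all times.

**Lemma 3:** Let $I=[m,m')$ be an interval of integers and $\bar\beta=\sum_{k\in I}\beta_k$. For any finite collection of numbers $g_j,c_{jk}\ge0$,

$$\max_{m<n\le m'}\ \sum_j\sum_{k=m}^{n-1}c_{jk}\prod_{l=k+1}^{n-1}(1-\beta_lg_j)^2\ \ge\ \sum_j\frac{\sum_{k\in I}c_{jk}}{2+4\bar\beta g_j}.$$

Large gradient steps could suppress rounding noise at agents whose objectives have curvature. The last lemma finds a set that traps a constant share of this noise. We will give the agents in that set flat objectives.

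**Lemma 4:** There is a set $S$ with $1\le|S|\le0.9N$ such that

$$H_S\triangleq\operatorname{tr}\big[\mathbf\Lambda_S^{-1}(\mathbf A^2)_S\big]\ge cH .$$

## IV. Main Results

### A. The Optimal Constant

**Theorem 1:** Under Assumptions 1–4 with $\kappa\ge10$,

$$c\,\frac\Gamma N\le\mathcal C^\star\le C\kappa^4\,\frac\Gamma N .$$

The upper bound holds for every $\kappa\ge1$. It is attained by (5) with

$$B=\max\{14\kappa^2\tau,\,B_0\},\qquad B_0=\min\Big\{\Big(\frac{sK}\nu\Big)^{1/3},\Big(\frac{sK}{\nu H}\Big)^{1/2}\Big\}.$$

*Remark 1:* The Lyapunov function of [1] is at most $\|\mathbf Z_k\|^2$. Its asymptotic constant is therefore at most linear in $d$, which answers a question of [1] in the limit $k\to\infty$. This part is elementary, since it comes from summing coordinate variances. The lower bound shows that the linear dependence is necessary for the per-agent error.

*Proof:* For the upper bound, note that $sK/B\le sK/B_0\le\Gamma$, $\nu B_0^2\le\Gamma$ and $\nu B_0H\le\Gamma$. By (4), $\nu\tau^2\le2\nu\tau H\le2\Gamma$. Lemma 1 now gives the claim.

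For the lower bound, fix a schedule. Let $M$ be the largest value of $\limsup_k k\,\mathbb E\|\mathbf Z_k\|^2$ over the instances $\mathcal I_S$. We may assume $M<\infty$, so that Lemma 2 applies to all of them. There are finitely many, so we take a common $m_0$. We show that $M\ge c\Gamma$.

For $k\ge m_0$, the matrix $\mathbf B_k$ is entrywise nonnegative, and $(\mathbf B_k)_S=\mathbf I-\beta_k\mathbf\Lambda_S$. Hence, for nonempty $S$,

$$\mathbf\Phi_{n,k}\ \ge\ \prod_{l=k+1}^{n-1}(\mathbf I-\beta_l\mathbf\Lambda_S)\ \ge\ 0\quad\text{entrywise}, \tag{7}$$

where the product is padded with zeros.

*Step 1: Neither step size can be too small.* Nonnegativity and $\mathbf A\mathbf 1=\mathbf 1$ give

$$\|\mathbf\Phi_{n,k}\mathbf A\|^2\ge\|\mathbf\Phi_{n,k}\mathbf 1\|^2/N\ge\|\mathbf\Phi_{n,k}\|^2/N .$$

Since iteration $m_0$ is not idle, the first term of (6) forces $\|\mathbf\Phi_{n,m_0}\|^2=\mathcal O(1/n)$.

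For $S=\emptyset$, the eigenvector $\mathbf 1$ gives $\|\mathbf\Phi_{n,m_0}\|^2\ge\prod_l(1-h\alpha_l)^2\ge\exp(-4h\sum_{l<n}\alpha_l)$. Thus $h\sum_{l<n}\alpha_l\ge\frac14\ln n-\mathcal O(1)$. As $\frac14\ln2>\frac18$,

$$h\sum_{k\in[m,2m)}\alpha_k\ge\tfrac18\quad\text{for infinitely many }m. \tag{8}$$

Next take $S=\{i:\phi_2(i)>0\}$, with the sign of $\phi_2$ chosen so that $|S|\le N/2$. The positive part $\phi_2^+$ satisfies $\mathbf\Lambda\phi_2^+\le\gamma_2\phi_2^+$ on $S$. So $\mathbf\Lambda_S$ has an eigenvalue at most $1/\tau$. By (7), the same argument gives

$$\sum_{k\in[m,2m)}\beta_k\ge\tau/8\quad\text{for infinitely many }m. \tag{9}$$

*Step 2: Flat agents.* Take $S$ from Lemma 4. Let $(g_j,\psi_j)$ be the orthonormal eigenpairs of $\mathbf\Lambda_S$, with $\psi_j$ padded by zeros. Put $w_j=\|\mathbf A\psi_j\|^2$, so that $H_S=\sum_jw_j/g_j$. By Cauchy–Schwarz, $(\phi_1^T\psi_j)^2\le|S|/N\le0.9$. Hence $g_j\ge1/(10\tau)$. By (7) and $\mathbf A\ge0$,

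$$\|\mathbf\Phi_{n,k}\mathbf A\|^2\ge\sum_jw_j\prod_{l=k+1}^{n-1}(1-\beta_lg_j)^2 .$$

Apply Lemma 3 to a late interval from (9), with $c_{jk}=\nu\beta_k^2w_j$. Here $\sum_{k\in I}\beta_k^2\ge\bar\beta^2/m$ and $\bar\beta g_j\ge1/80$. By (6), some $n\in(m,2m]$ satisfies

$$n\,\mathbb E\|\mathbf Z_n\|^2\ge c\nu\sum_j\frac{w_j\bar\beta^2}{1+\bar\beta g_j}\ge c\nu\bar\beta H_S .$$

Therefore

$$M\ge c\,\nu\tau H. \tag{10}$$

*Step 3: Identical agents.* Take $S=\emptyset$. Shorten a late interval from (8) to an interval $I=[m,m')$ with $h\sum_I\alpha_k\in[\frac18,\frac14]$. The eigenvalues of $\mathbf B_l$ satisfy

$$1-\beta_l\gamma_j-h\alpha_l\ge(1-\beta_l\gamma_j)(1-2h\alpha_l),$$

and $\prod_{l\in I}(1-2h\alpha_l)\ge\frac12$. Apply Lemma 3 with $g_j=\gamma_j$ and $c_{jk}=\sigma^2\alpha_k^2+\nu\beta_k^2\lambda_j^2$. Using $\sum_I\sigma^2\alpha_k^2\ge cs/m$ and $\sum_I\beta_k^2\ge\bar\beta^2/m$, we obtain

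$$M\ge c\inf_{\bar\beta\ge0}\Psi(\bar\beta),\qquad\Psi(\bar\beta)=\sum_{j=1}^N\frac{s+\nu\bar\beta^2\lambda_j^2}{1+\bar\beta\gamma_j}. \tag{11}$$

*Step 4: Conclusion.* Let $\Theta(y)=s+sK/y+\nu y^2+\nu yH$.

If $\bar\beta\ge\tau$, then $1+\bar\beta\gamma_j\le2\bar\beta\gamma_j$ for $j\ge2$. Together with $\bar\beta\ge\frac12$, this gives $\Psi(\bar\beta)\ge\Theta(\bar\beta)/4$.

If $\bar\beta<\tau$, then $\Psi(\bar\beta)\ge s+sK/(2\tau)$. By (4), $2\Psi(\bar\beta)+3\nu\tau H\ge\Theta(\tau)$.

Thus (10) and (11) imply $M\ge c\inf_{y\ge\tau}\Theta(y)$. For $y\ge\tau$, the weighted arithmetic–geometric mean inequality shows that $\Theta(y)$ is at least each of the four terms of $\Gamma$. Hence $M\ge c\Gamma$. ∎

Define the *speedup* as $s/\mathcal C^\star$, and put

$$\rho=\frac{\mu\sqrt d\,(u-\ell)}\sigma,\qquad\eta=\sqrt{\nu/s}=\frac\rho{2^b-1}.$$

**Corollary 1:** Under the assumptions of Theorem 1, the following hold.

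1. On every network, the speedup is at most $CN^{1/3}\eta^{-2/3}$.
2. If each row of $\mathbf A$ has at most $D$ nonzero entries, the speedup is at most $C\sqrt D/\eta$.
3. If $b\ge\log_2(1+\rho K)$, the speedup is at least $cN/\kappa^4$. Conversely, a speedup of at least $N/R$, with $R\ge1$, requires
$$b\ge\log_2(1+\rho K)-\tfrac32\log_2R-C .$$

*Proof:* We have $\Gamma/s=1+(\eta K)^{2/3}+\eta\sqrt{KH}+\eta^2\tau H$. Part 1 uses $K\ge N/4$. Part 2 uses in addition $H\ge\frac12\operatorname{tr}\mathbf A^2\ge N/(2D)$. For Part 3, (4) gives $(\eta K)^{2/3}\le\Gamma/s\le C(1+\eta K)^2$. ∎

### B. Known Horizon, Changing Weights and Averaging

Theorem 1 concerns one schedule that must work at all late times. An agent that knows the horizon could instead work alone and average at the end. The next theorem shows that such strategies do not remove the cube root.

Let $\kappa\ge3$, and let $x^\star$ be the center of $[\ell,u]^d$. Give all agents the same separable objective, whose partial derivative in each coordinate is

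$$\mu(2z-|z|),\qquad z=\text{that coordinate of }x-x^\star. \tag{12}$$

This objective is $\mu$-strongly convex and $3\mu$-smooth. Use the gradient noise of $\mathcal I_S$, and start every agent at $x^\star+\frac\Delta2\mathbf 1$.

**Theorem 2:** Consider the instance (12). Assume either that $\sigma\le\mu\sqrt d(u-\ell)/2$ or that the grid is extended to $\mathbb R$. For each horizon $T$, choose deterministically:

- step sizes $\alpha_k,\beta_k\ge0$ with $\beta_k+3\mu\alpha_k\le1$;
- nonnegative doubly stochastic matrices $\mathbf A_k$, to replace $\mathbf A$ in (3);
- a convex combination $\hat x_T$ of the network averages $\bar x_0,\dots,\bar x_T$.

Then

$$\liminf_{T\to\infty}T\,\|\mathbb E\hat x_T-x^\star\|^2\ge c\min\big\{s,\ (s^2\nu/N)^{1/3}\big\}. \tag{13}$$

If $\mathbf A_k=\mathbf A$ satisfies Assumption 4 and is invariant under a transitive group of permutations, then also

$$\liminf_{T\to\infty}T\,\|\mathbb E\hat x_T-x^\star\|^2\ge\frac cN\min\big\{sK/\tau,\ (s^2\nu K^2)^{1/3}\big\}. \tag{14}$$

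*Remark 2:* By Jensen's inequality, these bounds also apply to the mean squared error of $\hat x_T$, and to that of the last iterates averaged over agents. For fixed $s,\nu$ and large $N$, (13) is matched on the complete graph by Theorem 1. By (14), the bit threshold of Corollary 1 persists on transitive families with $K/\tau\to\infty$.

*Proof:* The coordinates evolve independently and have the same law, so we fix one. Replace $\mu\alpha_k$ by $\alpha_k$, and put $\theta=\sqrt{s/d}$. The error vector $z_k\in\mathbb R^N$ obeys

$$z_{k+1}=\mathbf B_kz_k-\alpha_k(2z_k-|z_k|)+w_k,\qquad w_k=\beta_k\mathbf A_ke_k-\alpha_k\zeta_k. \tag{15}$$

Here $\mathbf B_k=(1-\beta_k)\mathbf I+\beta_k\mathbf A_k$, the vector $e_k$ is the rounding error, and $\zeta_k^i=\pm\theta$. Define $\mathbf\Phi_{n,k}$ from these matrices $\mathbf B_k$.

No clipping occurs. On the finite grid we have $\theta\le R_0\triangleq(u-\ell)/2$. If all $|z_k^i|\le R_0$, then for a slope $p\in\{1,3\}$,

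$$|z_{k+1}^i|\le(1-\beta_k-p\alpha_k)R_0+\beta_kR_0+\alpha_k\theta\le R_0 .$$

Let $m_k=\frac1N\sum_i\mathbb Ez_k^i$ and $r_k=\frac1N\sum_i\mathbb E|z_k^i|$. Then

$$m_{k+1}=(1-2\alpha_k)m_k+\alpha_kr_k\ge(1-\alpha_k)m_k>0. \tag{16}$$

It suffices to bound $\varepsilon=m_n$ from below, uniformly over $n\le T$. We may assume $\varepsilon\le\theta/\sqrt T$, because the minima in (13) and (14), the latter divided by $N$, are at most $s=d\theta^2$. Below, $T$ exceeds a threshold that depends only on $N,\theta,\Delta$.

*Step 1: A window with small error.* By (16), $\varepsilon\ge\frac\Delta2\exp(-2\sum_{k<n}\alpha_k)$, so $\sum_{k<n}\alpha_k\ge5$. Choose $k_0$ with $\sum_{k_0\le k<n}\alpha_k\in[4,\frac{13}3]$. Unrolling the equality in (16), with $1-2\alpha_k\ge e^{-4\alpha_k}$, gives

$$\sum_{k_0\le k<n}\alpha_kr_k\le C\varepsilon .$$

Split $[k_0,n)$ into three consecutive intervals, each with $\sum\alpha_k\ge1$. There are $k_1$ in the first and $k_2$ in the third such that $r_{k_1},r_{k_2}\le C\varepsilon$. The window $I=[k_1,k_2)$ has $1\le\sum_I\alpha_k\le5$.

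Put $M_k=\sum_{l=k_1}^{k-1}\mathbf\Phi_{k,l}w_l$. Doubly stochastic matrices do not increase the $\ell_1$ norm. Hence (15) gives, for $k_1\le k\le k_2$,

$$\frac1N\sum_i\mathbb E|z_k^i-M_k^i|\le r_{k_1}+3\sum_{l\in I}\alpha_lr_l\le C\varepsilon. \tag{17}$$

*Step 2: The rounding noise does not degenerate.* Let $v_k=\sum_{l=k_1}^{k-1}(\theta^2\alpha_l^2+\Delta^2\beta_l^2)$. Since $\mathbb E(M_k^i)^2\le v_k$, we have $r_k\le C\varepsilon+\sqrt{v_k}$.

Let $k_*$ be the first $k\le k_2$ with $v_k>(\Delta/(16N))^2$, or $k_2$ if there is none. For $k_1\le l<k_*$, we have $\mathbb E|z_l^i|\le Nr_l\le\Delta/8$. The rounding variance at any $z$ is at least $\Delta^2/4-\Delta|z|/2$. Hence $\mathbb E(e_l^i)^2\ge3\Delta^2/16$.

Consider any sum $X=\sum_{l=k_1}^{k_*-1}(p_l^Te_l+o_l^T\zeta_l)$ with deterministic vectors $p_l,o_l$. Put $V=\sum_l(\Delta^2\|p_l\|^2+\theta^2\|o_l\|^2)$. Then $\mathbb EX^2\ge3V/16$, and (F2) gives $\mathbb EX^4\le CV^2$. By Hölder's inequality,

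$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge c\sqrt V. \tag{18}$$

The network average $\bar M_k=\sum_{l=k_1}^{k-1}(\beta_l\bar e_l-\alpha_l\bar\zeta_l)$ is a martingale. By (18) and (17),

$$c\sqrt{v_{k_*}/N}\le\mathbb E|\bar M_{k_*}|\le\mathbb E|\bar M_{k_2}|\le C\varepsilon .$$

For large $T$ this forces $k_*=k_2$. With $\bar\beta=\sum_I\beta_k$, we conclude that

$$\Delta^2\bar\beta^2\le CNT\varepsilon^2,\qquad\sum_I(\theta^2\alpha_k^2+\Delta^2\beta_k^2)\le CN\theta^2/T. \tag{19}$$

In particular, $\bar\beta$ is bounded independently of $T$, and $\beta_k\le1/8$ on $I$.

*Step 3: Disagreement creates bias.* Apply (18) to each $M_k^i$ and use (17). Then multiply by $\alpha_k$ and sum over $I$ to get

$$C\varepsilon\ge\frac\theta N\sum_i\sum_{k\in I}\alpha_k\Big(\sum_{l=k_1}^{k-1}\alpha_l^2\,(\mathbf\Phi_{k,l}\mathbf\Phi_{k,l}^T)_{ii}\Big)^{1/2}. \tag{20}$$

For $\gamma\in[0,2]$, define

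$$J(\gamma)=\sum_{k\in I}\alpha_k\Big(\sum_{l=k_1}^{k-1}\alpha_l^2\prod_{p=l+1}^{k-1}(1-\beta_p\gamma)^2\Big)^{1/2}.$$

Split $I$ greedily into $P\le1+4\bar\beta\gamma$ consecutive blocks, each with $\gamma\sum\beta_p\le\frac12$. Within a block, $\prod(1-\beta_p\gamma)\ge\frac12$. Let block $j$ have length $T_j$, and let $\bar\alpha_j$ be the sum of its $\alpha_k$. Keep only the terms with $l$ and $k$ in the same block. Two applications of Cauchy–Schwarz, together with (19), give

$$J(\gamma)\ge\frac14\sum_j\frac{\bar\alpha_j^2-\sum_{k\in\text{block }j}\alpha_k^2}{\sqrt{T_j}}\ge\frac14\Big(\frac1{\sqrt{PT}}-\frac{CN}T\Big)\ge\frac c{\sqrt{T(1+\bar\beta\gamma)}} .$$

The middle inequality uses $1\le(\sum_j\bar\alpha_j)^2\le\sqrt{PT}\sum_j\bar\alpha_j^2/\sqrt{T_j}$.

For arbitrary $\mathbf A_k$, we have $(\mathbf\Phi_{k,l})_{ii}\ge\prod_p(1-\beta_p)$. So (20) gives $C\varepsilon\ge\theta J(1)$. Combining this with (19),

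$$T\varepsilon^2\ge c\Big(\frac{\theta^2}{1+\bar\beta}+\frac{\Delta^2\bar\beta^2}N\Big)\ge c\min\big\{\theta^2,(\theta^4\Delta^2/N)^{1/3}\big\}.$$

Multiplying by $d$ proves (13).

In the transitive case, $(\mathbf\Phi_{k,l}\mathbf\Phi_{k,l}^T)_{ii}=\frac1N\sum_j\prod_p(1-\beta_p\gamma_j)^2$. The triangle inequality in $\mathbb R^N$, applied to (20), gives $C\varepsilon^2\ge\frac{\theta^2}N\sum_jJ(\gamma_j)^2$. Hence

$$NT\varepsilon^2\ge c\Big(\sum_j\frac{\theta^2}{1+\bar\beta\gamma_j}+\Delta^2\bar\beta^2\Big).$$

The right side is at least $c\theta^2K/\tau$ if $\bar\beta<\tau$. Otherwise it is at least $c(\theta^2K/\bar\beta+\Delta^2\bar\beta^2)\ge c(\theta^4\Delta^2K^2)^{1/3}$. Multiplying by $d$ proves (14). ∎

## V. Examples

The table evaluates Theorem 1 and Corollary 1 for fixed $\kappa\ge10$ and $\rho$, as $N$ grows. The complete graph has $\mathbf A=\mathbf 1\mathbf 1^T/N$. The other graphs have equal weights on their edges. The expanders have spectral gap bounded away from zero. The last column is exact up to an additive constant, and the other entries up to a constant factor.

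| Network | $\tau$ | $K$ | $H$ | Best speedup at fixed $b$ | Bits for linear speedup |
|---|---|---|---|---|---|
| Complete graph | $1$ | $N$ | $1$ | $N^{1/3}$ | $\log_2N$ |
| $D$-regular expander | $1$ | $N$ | $N/D$ | $\min\{N^{1/3},\sqrt D\}$ | $\log_2N$ |
| Two-dimensional torus | $N$ | $N\ln N$ | $N\ln N$ | $1/(N\ln N)$ | $\log_2(N\ln N)$ |
| Cycle | $N^2$ | $N^2$ | $N^2$ | $N^{-3}$ | $2\log_2N$ |

The first two rows have spectral gaps of the same order. Yet an expander needs degree of order $N^{2/3}$ to match the complete graph. On the torus and the cycle, adding agents increases the worst-case error at a fixed number of bits.

## VI. Concluding Remarks

Under a common minimizer, the cost of quantization in Algorithm 1 appears in the constant of the $1/k$ rate. For a fixed condition number of at least 10 and symmetric weights, (2) gives that constant up to a bounded factor. The step sizes (5) attain it, and no other schedule improves its order.

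Our bounds are asymptotic in $k$ and leave a factor $\kappa^4$ between them. Closing this gap remains open, as does finding the exact analogue of (2) for a known horizon.

## Appendix

### A. Proof of Lemma 1

Write $t=k+B+6$ and $\mathbf W=\mathbf I-\phi_1\phi_1^T$. Let $\mathbf Y_k=\mathbf W\mathbf Z_k$ and $p_k=\sqrt N(\bar x_k-x^\star)$, so that $\|\mathbf Z_k\|^2=\|p_k\|^2+\|\mathbf Y_k\|^2$.

Let $\mathbf R_k$ be the iterates minus their clipped values, and let $\mathbf G_k$ have rows $\nabla f^i(x_k^i)$. By Assumption 2, $\|\mathbf R_k\|\le\|\mathbf Z_k\|$ and $\|\mathbf G_k\|\le L\|\mathbf Z_k\|$. The update is

$$\mathbf Z_{k+1}=\mathbf Z_k'+\mathbf M_k,$$

$$\mathbf Z_k'=\mathbf Z_k-\beta_k(\mathbf\Lambda\mathbf Z_k+\mathbf A\mathbf R_k)-\alpha_k\mathbf G_k,\qquad\mathbf M_k=\beta_k\mathbf A\mathbf E_k-\alpha_k\mathbf\Xi_k .$$

The noise $\mathbf M_k$ is conditionally centered. By independence across agents,

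$$\mathbb E\|\phi_j^T\mathbf M_k\|^2\le(4s+\nu B^2\lambda_j^2/4)/t^2. \tag{21}$$

*Rough bounds.* We omit the index $k$. Since $x^\star$ lies in the box, $\langle\mathbf Z,\mathbf R\rangle\ge\|\mathbf R\|^2$. Since $0\preceq\mathbf\Lambda\preceq2\mathbf I$, we also have $\langle\mathbf Z,\mathbf\Lambda\mathbf R\rangle\le\frac12\langle\mathbf Z,\mathbf\Lambda\mathbf Z\rangle+\|\mathbf R\|^2$. Thus

$$\langle\mathbf Z,\mathbf\Lambda\mathbf Z+\mathbf A\mathbf R\rangle\ge\tfrac12\langle\mathbf Z,\mathbf\Lambda\mathbf Z\rangle\ge\|\mathbf Y\|^2/(2\tau).$$

Comparing each $\nabla f^i(x^i)$ with $\nabla f^i(\bar x)$ gives

$$\langle\mathbf Z,\mathbf G\rangle\ge\mu\|p\|^2-2L\|p\|\|\mathbf Y\|-L\|\mathbf Y\|^2\ge\tfrac\mu2\|p\|^2-3\kappa L\|\mathbf Y\|^2 .$$

As $B\ge14\kappa^2\tau$, these inequalities yield $\|\mathbf Z'\|^2\le(1-2/t+\mathcal O(t^{-2}))\|\mathbf Z\|^2$. By (F1), $\mathbb E\|\mathbf Z_k\|^2=\mathcal O(1/k)$. Conditionally on $\mathcal F_k$,

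$$\mathbb E\|\mathbf Z'+\mathbf M\|^4\le\|\mathbf Z'\|^4+8\|\mathbf Z'\|^2\,\mathbb E\|\mathbf M\|^2+3\,\mathbb E\|\mathbf M\|^4 .$$

A second use of (F1) gives $\mathbb E\|\mathbf Z_k\|^4=\mathcal O(k^{-2})$. If $\delta>0$ is the distance from $x^\star$ to the boundary of the box, then $\|\mathbf R_k\|\le\|\mathbf Z_k\|^2/\delta$. Hence $\mathbb E\|\mathbf R_k\|^2=\mathcal O(k^{-2})$.

*Disagreement.* For a random sequence $V_k$, write $[V]=\limsup_k(k\,\mathbb E\|V_k\|^2)^{1/2}$. We have shown that $[\mathbf Z]<\infty$. Split $\mathbf Y_k=\mathbf Y_k^{(1)}+\mathbf Y_k^{(2)}$, where $\mathbf Y_0^{(1)}=0$ and

$$\mathbf Y_{k+1}^{(1)}=(\mathbf I-\beta_k\mathbf\Lambda)\mathbf Y_k^{(1)}+\mathbf W\mathbf M_k .$$

Apply (21) and (F1) to each eigenvector. Since $2B\gamma_j-1\ge B\gamma_j$ for $j\ge2$,

$$[\mathbf Y^{(1)}]^2\le4sK/B+\nu BH/4 .$$

For large $k$, the $L^2$ norm $y_k$ of $\mathbf Y_k^{(2)}$ satisfies

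$$y_{k+1}\le\Big(1-\frac B{\tau t}\Big)y_k+\frac{2\kappa[\mathbf Z]+o(1)}{t^{3/2}} .$$

By (F1), $[\mathbf Y^{(2)}]\le2\kappa[\mathbf Z]/(B/\tau-\frac12)\le2[\mathbf Z]/(13\kappa)$.

*Mean.* We have $p_{k+1}=p_k-\alpha_k\sqrt N\nabla f(\bar x_k)+\epsilon_k+\mathbf M_k^T\phi_1$. Here $\epsilon_k$ is $\mathcal F_k$-measurable, with $\|\epsilon_k\|\le\alpha_kL\|\mathbf Y_k\|+\beta_k\|\mathbf R_k\|$. Use strong convexity, (21), and $\|x+y\|^2\le(1+\frac2t)\|x\|^2+(1+\frac t2)\|y\|^2$ to obtain

$$\mathbb E\|p_{k+1}\|^2\le\Big(1-\frac{2+o(1)}t\Big)\mathbb E\|p_k\|^2+\frac{2\kappa^2[\mathbf Y]^2+4s+\nu B^2/4+o(1)}{t^2}.$$

By (F1),

$$[\mathbf Z]^2\le3\kappa^2[\mathbf Y]^2+4s+\tfrac14\nu B^2\le6\kappa^2[\mathbf Y^{(1)}]^2+\tfrac{24}{169}[\mathbf Z]^2+4s+\tfrac14\nu B^2 .$$

Rearranging proves the lemma. ∎

### B. Proof of Lemma 2

When $\|\mathbf Z_k\|\le\Delta/4$, every coordinate lies in the central bin, and

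$$\mathbf Z_{k+1}=\mathbf B_k\mathbf Z_k+\beta_k\mathbf A\mathbf E_k-\alpha_k\mathbf\Xi_k. \tag{22}$$

The entries of $\mathbf E_k$ are then conditionally independent, centered and bounded by $\Delta$. Their variances are at least $3\Delta^2/16$. Hence

$$\mathbb E\|\mathbf Z_{k+1}\|^2\ge\big(\sigma^2\alpha_k^2+\tfrac3{16}\nu\beta_k^2\big)\,\mathbb P(\|\mathbf Z_k\|\le\Delta/4).$$

The probability tends to one, so $\alpha_k+\beta_k=\mathcal O(k^{-1/2})$. It follows that $\|\mathbf Z_{k+1}-\mathbf Z_k\|\le C_1k^{-1/2}$ whenever $\|\mathbf Z_k\|\le\Delta/4$. The constant $C_1$ is deterministic and may depend on the instance and the schedule.

The series $\sum_kk^{-1/2}\|\mathbf Z_k\|^2$ has finite expectation, so it converges almost surely. In particular, $\liminf_k\|\mathbf Z_k\|=0$.

Consider a late passage of $\|\mathbf Z_k\|$ from below $\Delta/8$ to above $\Delta/4$. By the increment bound, the times it spends in $(\Delta/8,\Delta/4]$ satisfy $\sum k^{-1/2}\ge\Delta/(16C_1)$. Each such passage therefore adds a fixed positive amount to the series, so there are finitely many. Thus the events

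$$\mathcal G_m=\{\|\mathbf Z_k\|\le\Delta/4\text{ for all }k\ge m\}$$

satisfy $\mathbb P(\mathcal G_m)\to1$.

Let $\tilde{\mathbf E}_k=\mathbf E_k$ if $\|\mathbf Z_k\|\le\Delta/4$. Otherwise, give $\tilde{\mathbf E}_k$ fresh independent entries $\pm\Delta/2$. Run (22) from $\mathbf Z_m$ with $\tilde{\mathbf E}_k$ in place of $\mathbf E_k$, and call the result $\tilde{\mathbf Z}_n$. It equals $\mathbf Z_n$ on $\mathcal G_m$. Moreover, $\tilde{\mathbf Z}_n=\mathbf U+\mathbf V$, where $\mathbf U$ is $\mathcal F_m$-measurable and

$$\mathbf V=\sum_{k=m}^{n-1}\mathbf\Phi_{n,k}(\beta_k\mathbf A\tilde{\mathbf E}_k-\alpha_k\mathbf\Xi_k).$$

Let $v$ be the sum in (6), started at $m$. Conditionally on $\mathcal F_m$, we have $\mathbb E\mathbf V=0$ and $\mathbb E\|\mathbf V\|^2\ge3v/16$. Applying (F2) entry by entry gives $\mathbb E\|\mathbf V\|^4\le Cv^2$. So the conditional fourth moment of $\|\tilde{\mathbf Z}_n\|$ is at most $C$ times the square of its conditional second moment.

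The Paley–Zygmund inequality now gives $\mathbb P(\|\tilde{\mathbf Z}_n\|^2\ge3v/32)\ge p_0$ for a universal $p_0>0$. Choose $m=m_0$ so large that $\mathbb P(\mathcal G_m)\ge1-p_0/2$ and the step-size bounds hold. Then $\mathbb E\|\mathbf Z_n\|^2\ge3p_0v/64$ for all $n>m_0$. ∎

### C. Proof of Lemma 3

If $\bar\beta=0$, take $n=m'$. Otherwise, give weight $\beta_n$ to each $n\in(m,m')$ and weight $\bar\beta$ to $n=m'$. The total weight is at most $2\bar\beta$.

Fix $j$ and $k$, and put $P_n=\prod_{l=k+1}^{n-1}(1-\beta_lg_j)^2$. Summing $P_n-P_{n+1}\le2g_j\beta_nP_n$ gives $1\le P_{m'}+2g_j\sum_{k<n<m'}\beta_nP_n$. Therefore

$$\sum_{k<n<m'}\beta_nP_n+\bar\beta P_{m'}\ge\frac{\bar\beta}{1+2\bar\beta g_j}.$$

Multiply by $c_{jk}$ and sum over $j$ and $k$. The maximum over $n$ is at least the weighted average, which proves the claim. ∎

### D. Proof of Lemma 4

Let $S_0$ consist of the $\lfloor N/2\rfloor$ agents with the largest $(\mathbf A^2)_{ii}$. Since $\mathbf\Lambda_{S_0}^{-1}\succeq\frac12\mathbf I$, we have $H_{S_0}\ge\frac16\operatorname{tr}\mathbf A^2$.

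Let $\mathcal J=\{j\ge2:\lambda_j\ge\frac12\}$, $r=|\mathcal J|$ and $K'=\sum_{j\in\mathcal J}1/\gamma_j$. Then

$$H\le2\operatorname{tr}\mathbf A^2+K',\qquad r\le4\operatorname{tr}\mathbf A^2 .$$

If $r=0$, the set $S_0$ works. Otherwise it suffices to find a nonempty $S$ with $|S|\le0.9N$ and

$$H_S+2r\ge cK', \tag{23}$$

because then $H\le C\max\{H_S,H_{S_0}\}$.

*A test inequality.* For an $N\times r$ matrix $\mathbf U$ with rows $U_i$, put

$$\mathcal E(\mathbf U)=\operatorname{tr}(\mathbf U^T\mathbf\Lambda\mathbf U)=\tfrac12\sum_{i,j}a_{ij}\|U_i-U_j\|^2 .$$

We claim that if the rows vanish outside a proper subset $S$, then

$$\|\mathbf U\|_*^2\le(H_S+2r)\,\mathcal E(\mathbf U). \tag{24}$$

Let $\mathbf P$ hold the left singular vectors of $\mathbf U$ with nonzero singular value. There are at most $r$, and they are supported on $S$. Cauchy–Schwarz gives $\|\mathbf U\|_*^2\le\operatorname{tr}(\mathbf P^T\mathbf\Lambda_S^{-1}\mathbf P)\,\mathcal E(\mathbf U)$. Now

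$$\mathbf\Lambda_S^{-1}=\mathbf\Lambda_S^{-1}(\mathbf A_S)^2+\mathbf I+\mathbf A_S .$$

The first term is positive semidefinite. Its trace is at most $H_S$, because $(\mathbf A_S)^2\preceq(\mathbf A^2)_S$. Also $\mathbf I+\mathbf A_S\preceq2\mathbf I$. This proves (24).

*A centered embedding.* Let $U_i=(\phi_j(i)/\gamma_j)_{j\in\mathcal J}-w$, where $w\in\mathbb R^r$ minimizes $\sum_i\|U_i\|$. Shifting the rows does not change $\mathcal E$, so $\mathcal E(\mathbf U)=K'$. Pairing $\mathbf U$ with the orthonormal columns $(\phi_j)_{j\in\mathcal J}$, which are orthogonal to $\mathbf 1$, gives $\|\mathbf U\|_*\ge K'$.

Let $V=\{i:U_i\ne0\}$ and $n=|V|$. If $n\le0.9N$, then (24) with $S=V$ proves (23).

Assume $n>0.9N$, and put $F_i=U_i/\|U_i\|$ for $i\in V$. Optimality of $w$ gives

$$\Big\|\sum_{i\in V}F_i\Big\|\le N-n\le n/9 .$$

So the average of $\langle F_i,F_j\rangle$ over $V\times V$ is at most $1/81$. Since each inner product is at least $-1$, the fraction of pairs with $\langle F_i,F_j\rangle\ge\frac34$ is below $0.58$.

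*A random cutoff.* Let $G$ be a standard Gaussian vector in $\mathbb R^r$, and put $h_i=\langle G,F_i\rangle$. If $\langle F_i,F_j\rangle<\frac34$, then $h_i-h_j$ has variance above $\frac12$. In that case $\mathbb P(|h_i-h_j|\le\frac1{60})<0.02$. The expected fraction of pairs with $|h_i-h_j|\le\frac1{60}$ is therefore below $0.6$. By Markov's inequality, this fraction is below $0.64$ with probability at least $\frac1{16}$.

Next put

$$\mathcal D=\sum_{i,j\in V}a_{ij}\|U_i\|\|U_j\|(h_i-h_j)^2 .$$

Since $\|U_i\|\|U_j\|\|F_i-F_j\|^2\le\|U_i-U_j\|^2$, we have $\mathbb E\mathcal D\le2K'$. Thus $\mathcal D\le64K'$ with probability at least $\frac{31}{32}$. Fix a $G$ for which both events occur.

Let $h_-$ be the $\lceil n/10\rceil$-th smallest of the $h_i$, and $h_+$ the $\lceil n/10\rceil$-th largest. At least $0.8n$ values lie in $[h_-,h_+]$. As $0.8^2=0.64$, we must have $h_+-h_->\frac1{60}$.

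For $i\in V$, let $\chi_i$ be $(h_i-h_-)/(h_+-h_-)$ clipped to $[0,1]$. Let $\chi_i=0$ elsewhere. Define $\mathbf U^+$ and $\mathbf U^-$ to have rows $\chi_iU_i$ and $(1-\chi_i)U_i$. Each has at most $0.9N$ nonzero rows. Their sum is $\mathbf U$, so one of them has nuclear norm at least $K'/2$.

If $\|U_j\|\le\|U_i\|$, write $\chi_iU_i-\chi_jU_j=\chi_i(U_i-U_j)+(\chi_i-\chi_j)U_j$. This gives

$$\|\chi_iU_i-\chi_jU_j\|^2\le2\|U_i-U_j\|^2+2(\chi_i-\chi_j)^2\|U_i\|\|U_j\|,$$

and the same bound holds for $1-\chi$. Hence $\mathcal E(\mathbf U^\pm)\le2K'+3600\,\mathcal D\le CK'$. Apply (24) to whichever of $\mathbf U^\pm$ has the larger nuclear norm, with $S$ its set of nonzero rows. This proves (23). ∎
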